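\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\A{\bm{A}}\def\B{\bm{B}}\def\bC{\bm{C}}\def\D{\bm{\Delta}}\def\bE{\bm{E}}
\def\G{\bm{G}}\def\bH{\bm{H}}\def\I{\bm{I}}\def\J{\bm{J}}\def\K{\bm{K}}
\def\N{\bm{N}}\def\bP{\bm{P}}\def\Q{\bm{Q}}\def\R{\bm{R}}\def\U{\bm{U}}
\def\V{\bm{V}}\def\W{\bm{W}}\def\X{\bm{X}}\def\Y{\bm{Y}}\def\Z{\bm{Z}}
\def\Sg{\bm{\Sigma}}\def\sg{\bm{\sigma}}\def\x{\bm{x}}\def\y{\bm{y}}\def\z{\bm{z}}
\def\e{\bm{e}}\def\bu{\bm{u}}\def\bv{\bm{v}}\def\w{\bm{w}}\def\bxi{\bm{\xi}}
\def\E{\mathbb{E}}\def\PP{\mathbb{P}}\def\LL{\mathcal{L}}\def\one{\mathbf{1}}\def\eps{\varepsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\polar}{polar}

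\title{On the convergence of group-sparse autoencoders\\ beyond the ambient dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence guarantees for sparse and group-sparse autoencoders rest on the encoder approximating the latent code, so they require fewer active atoms than input dimensions. We show that group-sparse autoencoders keep working far past this point, and we determine where they stop. Each input in $\mathbb{R}^n$ is a sum of Gaussian vectors from $\gamma$ out of $\Gamma$ random subspaces of dimension $d$, with $\gamma d\gg n$. The critical dimension is $n_*=2\gamma\sqrt{d\log(\Gamma/\gamma)}$. Below $n_*$, no estimator identifies the active groups, even given the dictionary. At any fixed multiple of $n_*$ larger than one, we prove that gradient descent on the reconstruction loss of a shallow, weight-tied autoencoder with a constant bias converges linearly to a vanishing neighborhood of the generating subspaces, and that its encoder identifies the active groups up to a vanishing fraction of errors. The result concerns the exact gradient, groups of subpolynomial size and polynomially many groups. Training may start anywhere in a ball of constant radius, or from a Gaussian perturbation of the dictionary whose squared correlation with it is a constant larger than $n_*/n$. In this regime the codes cannot be estimated, and no single ReLU unit can detect any group.
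\end{abstract}

\section{Introduction}

Model-based deep learning derives a network from a generative model of its inputs, so that the trained weights and hidden units have a meaning. Unfolded networks \citep{GL10} are the standard example. In the shallowest case, one step of a thresholding algorithm followed by a linear decoder gives an autoencoder whose weights estimate a dictionary and whose active units estimate a support.

Group sparsity \citep{YL06,EKB10} replaces single atoms by blocks of atoms that switch on together. \citet{TTT21} introduced the corresponding autoencoder, whose activation, the Group ReLU, thresholds the norm of each block. Related architectures are now used to extract multi-dimensional features from vision and language models \citep{F26,DM26}. Many features are superposed in each input of such a network, and one would like to know how many it can tolerate.

The available theory allows as many as linear algebra suggests, or fewer. The framework of \citet{AGM15} was applied to sparse autoencoders by \citet{NWH19}, and \citet{RMB18} bounded the gradient of their loss near the dictionary. For $\gamma$ active groups of size $d$ in dimension $n$, \citet{TTT21} analyze an approximate gradient when $\gamma\le\log n$ and the initial error is $O(1/\log n)$. Other dictionary learning algorithms reach nearly linear sparsity \citep{S18,NW22}. With a known dictionary, block recovery \citep{SPH09} and subspace unmixing \citep{BM14} allow $\gamma d$ to grow about linearly with $n$. All of these results have fewer active atoms than dimensions. Once $\gamma d\gg n$, the active subspaces span $\mathbb{R}^n$ many times over, and every choice of $\gamma$ groups represents every input exactly.

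We therefore ask: \emph{how many groups can be active before a shallow group-sparse autoencoder ceases to recover the generating matrix and the nonzero blocks?} For a random dictionary of $\Gamma$ large groups, the answer is set by
\begin{equation}\label{eq:nstar}
n_*=2\gamma\sqrt{d\log(\Gamma/\gamma)},
\end{equation}
which is much smaller than $\gamma d$ when $d\gg\log\Gamma$. Our contributions are the following.

\textbf{A sharp threshold for the nonzero blocks.} Above $n_*$, one Group ReLU layer finds the active groups. Below $n_*$, no encoder of any depth improves on the empty set (Theorem~\ref{thm:thr}).

\textbf{Convergence of gradient descent up to the threshold.} Our main result is that training costs nothing in this threshold, not even a constant factor. For $n\ge\beta n_*$ with any fixed $\beta>1$, gradient descent recovers all the generating subspaces from an initialization with constant error (Theorem~\ref{thm:main}).

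\textbf{The exact gradient.} We show that the gradient is an attraction to the generating subspaces plus a repulsion between the learned ones (Theorem~\ref{thm:grad}). The proof uses neither recovery of the codes, which is impossible, nor exact recovery of the support.

\textbf{Group ReLU versus ReLU.} In the same regime, the output of any single ReLU unit has asymptotically the same law whether or not a given group is active (Proposition~\ref{prop:lim}).

Matrices and vectors are written in bold. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. The matrix with blocks $\bE_1,\dots,\bE_\Gamma$ side by side is $[\bE_g]_g$. Finally, $\polar(\X)=\X(\X^T\X)^{-1/2}$, and $\triangle$ is the symmetric difference of sets.

\section{Group-sparsity beyond the ambient dimension}

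\subsection{Group-sparse generative model}
The generating matrix $\A^*=[\A^*_g]_g$ has $\Gamma$ groups $\A_g^*\in\mathbb{R}^{n\times d}$, each with orthonormal columns. An observation is
\[
\y=\sum_{g\in S}\A_g^*\x_g^*,\qquad |S|=\gamma .
\]
Let $\bP_g^*=\A_g^*\A_g^{*T}$ and $\Sg_S=\sum_{g\in S}\bP_g^*$. We use the parameters
\[
p=\frac{\gamma}{\Gamma},\qquad \ell=\log\frac1p,\qquad \kappa=\frac{\gamma d}{n},\qquad r=\frac{\Gamma d}{n}=\frac\kappa p .
\]
Thus $\kappa$ is the number of active atoms per dimension, and $r$ is the overcompleteness. By \eqref{eq:nstar},
\begin{equation}\label{eq:snr}
\frac{d}{4\kappa^2}=\Big(\frac{n}{n_*}\Big)^2\ell .
\end{equation}
Informally, for standard Gaussian codes and large $\kappa$, the energy $\|\A_g^{*T}\y\|^2$ of an inactive group is $\kappa d\pm\kappa\sqrt{2d}$. Activity adds $d$. This is a small fraction of the energy, but it can be many standard deviations.

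\subsection{Group-sparse dictionary learning}
Rotating the columns within a group changes neither the law of the data nor the output of the autoencoder, so the objects to be learned are the subspaces. Throughout, the weights $\A=[\A_g]_g$ have orthonormal groups, and $\bP_g=\A_g\A_g^T$. For $\bE=[\bE_g]_g$ with $n\times d$ blocks, define
\[
\tn{\bE}=\max\Big\{\max_g\|\bE_g\|,\ \|\bE\|/\sqrt r\Big\}.
\]
For an $n\times n$ matrix $\Q$ and $d\times d$ matrices $\K_g$, this norm satisfies
\begin{equation}\label{eq:rule}
\tn{[\Q\bE_g\K_g]_g}\le\|\Q\|\,\tn{\bE}\,\max_g\|\K_g\| .
\end{equation}
We follow the weights through
\[
\D_g=(\I-\bP_g^*)\A_g,\qquad \dist(\A)=\tn{\D},\qquad \N=r^{-1}\A\A^T-\I .
\]
Here $\|\D_g\|=\|\bP_g-\bP_g^*\|$ is the sine of the largest principal angle between the two subspaces. The second term in the norm prevents the errors of different groups from lining up, as the nearness condition of \citet{AGM15} does. The matrix $\N$ measures how far $\A$ is from a tight frame.

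\section{Group-sparse autoencoders and descent}

\subsection{Group-sparse autoencoder}
We study the shallow, weight-tied network of \citet{TTT21}. Its activation, output and loss are
\[
\sigma_\lambda(\z)=\Big(1-\frac{\lambda}{\|\z\|}\Big)_+\z,\qquad
\widehat\y=\sum_{g=1}^\Gamma\A_g\sigma_\lambda(\A_g^T\y),\qquad
\LL(\A)=\tfrac12\E\|\y-\widehat\y\|^2 .
\]
The encoder reports the support $\widehat S=\{g:\|\A_g^T\y\|>\lambda\}$. The bias is constant during training:
\[
\lambda^2=d(\kappa+\theta),\qquad \theta\in(0,1)\text{ fixed}.
\]
We train by Riemannian gradient descent, which keeps each group orthonormal:
\begin{equation}\label{eq:gd}
\A_g^{k+1}=\polar\big(\A_g^k-\eta\,\G_g(\A^k)\big),\qquad
\G_g(\A)=p^{-1}(\I-\bP_g)\nabla_{\A_g}\LL(\A).
\end{equation}

\subsection{Theoretical analysis}
We first find the limits of support recovery. We then compute the gradient and show that descent succeeds up to those limits.

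\textbf{Assumptions.} All limits are taken as $n\to\infty$.\\
1. \emph{Dictionary:} The groups $\A_g^*$ are independent and Haar distributed.\\
2. \emph{Codes:} The support is a uniformly random set of size $\gamma$, and the $\x_g^*$ are independent $\mathcal N(\bm 0,\I)$ vectors. Hence $\y\sim\mathcal N(\bm 0,\Sg_S)$ given $\A^*$ and $S$.\\
3. \emph{More active atoms than dimensions:} $\kappa\to\infty$, while $d/n\to0$ and $p\to0$.\\
4. \emph{Training regime:} For fixed $\alpha>0$ and $\beta>1$,
\[
n\ge\beta n_*,\qquad \Gamma=n^{1+\alpha+o(1)},\qquad d=n^{o(1)},\qquad \kappa/\log n\to\infty,\qquad 1/\beta<\theta<1 .
\]
For example, $d=\lceil\log^4n\rceil$ and $\Gamma=n^2$ are allowed with $n/n_*$ tending to any constant larger than one. Positive constants $c,C$ depend only on parameters declared fixed, and may change from line to line. Every $o(1)$ is uniform in the weights, groups, supports and iteration number. Under Assumption 4, probabilities and expectations over the data are conditional on $\A^*$, and ``with high probability'' refers to $\A^*$ and any randomness in training.

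\textbf{Support recovery.} The first theorem does not need Assumption 4.

\begin{theorem}[Sharp threshold]\label{thm:thr}
Let Assumptions 1--3 hold, and fix $\beta>0$.
\begin{enumerate}
\item[(a)] If $n\ge\beta n_*$ and $1/\beta<\theta<1$, then the encoder with $\A=\A^*$ satisfies $|\widehat S\triangle S|/\gamma\to0$ in probability.
\item[(b)] If $n\le\beta n_*$ and $\beta<1$, then every estimator $\widetilde S(\y,\A^*)$ has $\E|\widetilde S\triangle S|\ge(1-o(1))\gamma$.
\end{enumerate}
\end{theorem}

Above the threshold, the support is visible although the code is not, and it is visible only to units that act together.

\begin{proposition}[Codes and single units]\label{prop:lim}
Let Assumptions 1--4 hold. Every estimator $\widehat\x(\y,S,\A^*)$ has $\E\|\widehat\x-\x^*\|^2\ge(1-1/\kappa)\,\E\|\x^*\|^2$. With high probability, for all $\w\in\mathbb{R}^n$ and all $g$, the laws of $\w^T\y$ given $g\in S$ and given $g\notin S$ are within $C/\kappa$ in total variation.
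\end{proposition}

For training we need support recovery by inaccurate weights. Fix $\varrho\in(\theta,1]$. We call $\A$ \emph{$(\varrho,\eps)$-balanced} if, for all $g\ne h$,
\begin{itemize}
\item[(H1)] $\|\A_g^T\A_h\|^2\le\eps$ and $\|\A_g^T\A_h^*\|^2\le\eps$;
\item[(H2)] $|\varrho_g-\varrho|\le\eps$, where $\varrho_g=\langle\bP_g,\bP_g^*\rangle/d$;
\item[(H3)] $\|\N\|\le1$;
\item[(H4)] $p\sum_{j\ne g}q_{gj}^2\le\eps^2\kappa$, where $q_{gj}=\langle\bP_g,\bP_j\rangle/d$.
\end{itemize}
We will prove that the iterates are balanced; this is not an assumption of the main theorem.

\begin{lemma}[Support recovery by balanced weights]\label{lem:supp}
Let Assumptions 1--4 hold. There is $\eps_0>0$ such that, with high probability, every $(\varrho,\eps)$-balanced $\A$ with $\eps\le\eps_0$ satisfies $\E|\widehat S\triangle S|\le n^{-c}\gamma$.
\end{lemma}

These three statements are proved in Appendix A.

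\textbf{Descent property.} For $\|\z\|>\lambda$, the Jacobian of the Group ReLU is
\begin{equation}\label{eq:jac}
\J(\z)=\tau\I+(1-\tau)\bu\bu^T,\qquad \tau=(1-\lambda/\|\z\|)_+,\qquad \bu=\z/\|\z\|,
\end{equation}
and it is zero for $\|\z\|<\lambda$. Active groups barely clear the bias, so $\tau$ has order $1/\kappa$ and the rank-one term cannot be discarded. Interactions between groups cannot be discarded either, since $\gamma$ small outputs add up to a constant multiple of $\y$. Moreover, near the threshold we must allow the encoder to make many mistakes on a typical input. The next theorem accounts for all three effects.

\begin{theorem}[Gradient direction]\label{thm:grad}
Let Assumptions 1--4 hold, fix $\varrho\in(\theta,1]$, and put $a=(\varrho-\theta)/2$. There is $\eps_0>0$ such that, with high probability, every $(\varrho,\eps)$-balanced $\A$ with $\eps\le\eps_0$ satisfies
\begin{equation}\label{eq:grad}
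\G_g(\A)=(\I-\bP_g)\big[(1-a_g)\D_g+2a^2\N\A_g\big]+\bE_g,\qquad \tn{\bE}\le C\eps+o(1),
\end{equation}
where $a_g=a(1+\langle\bP_g,\N\rangle/d)$.
\end{theorem}

The first term in \eqref{eq:grad} moves each group toward its generating subspace. It comes from the rank-one part of \eqref{eq:jac}. The second term moves the groups away from directions that the dictionary covers too heavily. It can increase $\dist(\A)$, but to first order it cannot increase $\|\N\|$. A combination of the two quantities therefore contracts, which gives our main result.\footnote{The gradient is derived in Appendix B. Theorems \ref{thm:grad} and \ref{thm:main} are proved in Appendix C.}

\begin{theorem}[Convergence up to the threshold]\label{thm:main}
Let Assumptions 1--4 hold, and fix $\eta\in(0,1/2]$. There is a constant $\delta_0>0$ such that the following holds with high probability. Suppose that either
\begin{enumerate}
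\item[(a)] $\A^0$ is any matrix with orthonormal groups and $\dist(\A^0)\le\delta_0$; or
\item[(b)] $\A_g^0=\polar(\sqrt{\varrho_0}\,\A_g^*+\sqrt{1-\varrho_0}\,\W_g)$, where $\varrho_0\in(\theta,1)$ is fixed and $\W$ is an independent matrix with i.i.d.\ $\mathcal N(0,1/n)$ entries.
\end{enumerate}
Then the iterates \eqref{eq:gd}, and the supports $\widehat S_k$ that they report, satisfy for every $k\ge0$
\[
\max_g\|\bP_g^k-\bP_g^*\|\le\dist(\A^k)\le C(1-\eta/8)^k+o(1),\qquad \E|\widehat S_k\triangle S|\le n^{-c}\gamma .
\]
The same holds for all $k\le\Gamma$ if, from any one such $\A^0$, each gradient is replaced by its average over a fresh batch of a suitable polynomial size.
\end{theorem}

By Theorem~\ref{thm:thr}(b), the conclusion on the support fails for $n\le\beta n_*$ with $\beta<1$, whatever the architecture or training method. In case (b), an admissible bias exists whenever $\beta\varrho_0>1$. Any fixed initial correlation is thus enough, at the price of a constant factor in the dimension.

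\textbf{Comparison with prior work.} Three comparisons place these results.\\
\textbf{(a)} \citet{TTT21} introduced the architecture and proposed to analyze it with a constant bias. They replace \eqref{eq:jac} by $\tau\I$ and take $\gamma\le\log n$. We use the exact gradient, allow $\gamma$ up to $n/(2\beta\sqrt{d\ell})$, and cover the type of weakly correlated initialization used in their experiments. Their setting includes deterministic dictionaries, small groups and non-Gaussian codes, which ours does not.\\
\textbf{(b)} That a support can be recovered without its coefficients is known for multiple measurement vectors \citep{HJC18,RMT19}. The closest result is that of \citet{RMT19}, who observe $d$ jointly sparse vectors through $n/d$ known measurements each. In our notation, they show that $n\asymp\gamma\sqrt{d\log\Gamma}$ is necessary and sufficient for exact support recovery, using an energy statistic and supports that differ in one element. Theorem~\ref{thm:thr} uses both ideas. It adds, for random subspaces, the sharp constant and an all-or-nothing transition in the sense of \citet{RXZ19}. None of these works learns the dictionary.\\
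\textbf{(c)} Moment methods can estimate overcomplete mixing matrices without decoding any input \citep{DCC07}, and Theorem~\ref{thm:thr}(b) says nothing against them. To our knowledge, Theorem~\ref{thm:main} is the first dictionary recovery guarantee for an autoencoder with more active atoms than dimensions.

\section{Conclusions}
With large random groups and Gaussian codes, a shallow group-sparse autoencoder needs $2\sqrt{d\log(\Gamma/\gamma)}$ input dimensions per active group, far fewer than the $d$ that the group spans. No encoder needs fewer, and gradient descent on the reconstruction loss attains this limit. Our training result requires a correlated initialization and $d=n^{o(1)}$, and we have not optimized the batch size. Convergence from an uninformed initialization in this regime remains open.

\section*{Appendix A: Group-norm bounds}

\subsection*{Standard tools}
\textbf{(T1)} \citep{LM00}. If $\z\sim\mathcal N(\bm0,\bC)$, each of the events $\|\z\|^2-\tr\bC\ge2\|\bC\|_F\sqrt x+2\|\bC\|x$ and $\|\z\|^2-\tr\bC\le-2\|\bC\|_F\sqrt x$ has probability at most $e^{-x}$.

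\textbf{(T2)} By Bennett's inequality, a sum of independent variables in $[0,b]$, whose second moments add up to at most $v$, deviates from its mean by $t$ or more with probability at most $2(ev/(bt))^{t/b}$. By the matrix Bernstein inequality \citep{T12}, a sum of independent $m\times m$ matrices between $\bm0$ and $b\I$, whose mean has norm at most $M$, is within $C(\sqrt{bMx}+bx)$ of its mean with probability at least $1-2me^{-x}$. Both bounds, and the bound $v$ on the variance, remain valid for sampling without replacement \citep{H63,GN10}.

\textbf{(T3)} Let $\y,\y'$ be independent $\mathcal N(\bm0,\Sg)$ vectors and $\y_\omega=\omega\y+\sqrt{1-\omega^2}\,\y'$. For locally Lipschitz $f,f'$ with polynomially bounded gradients, we have integration by parts and the covariance identity \citep[see][]{HPS98}:
\[
\E[\y f(\y)]=\Sg\,\E\nabla f(\y),\qquad \Cov(f(\y),f'(\y))=\int_0^1\E[\nabla f(\y)^T\Sg\nabla f'(\y_\omega)]\,d\omega .
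\]
The latter implies the Poincar\'e inequality $\operatorname{Var}f\le\|\Sg\|\,\E\|\nabla f\|^2$.

\textbf{(T4)} For random matrices $\U,\V$ and a random scalar $b$, Cauchy--Schwarz gives
\[
\|\E[\U\V]\|^2\le\|\E[\U\U^T]\|\,\|\E[\V^T\V]\|,\qquad \E[b\V]\,\E[b\V]^T\preceq\E[b^2]\,\E[\V\V^T].
\]

\subsection*{The generating matrix}
For a unit vector $\bv$, the product of $\|\bP_g^*\bv\|^2$ and an independent $\chi^2_n$ variable is $\chi^2_d$. By Jensen's inequality, $n\bv^T\Sg_T\bv$ therefore obeys all Chernoff bounds for $\chi^2_{|T|d}$, for any fixed set $T$. A union bound over a $1/4$-net of $9^n$ unit vectors shows that, if $|T|d\ge n$,
\begin{equation}\label{eq:frame}
\big\|\Sg_T-(|T|d/n)\I\big\|\le C\sqrt{|T|d/n}\quad\text{with probability at least }1-e^{-2n}.
\end{equation}
Let $\bar\bP_g=\bP_g^*-(d/n)\I$, which has mean zero and $\|\bar\bP_g\|_F^2\le d$. Orthogonal conjugation acts irreducibly on the traceless symmetric matrices, a space of dimension at least $n^2/2$. Hence $\bar\bP_g$ is isotropic in that space, and
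\begin{equation}\label{eq:iso}
\E\langle\X,\bar\bP_g\rangle^2\le2d\|\X\|_F^2/n^2\quad\text{for every fixed }\X .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:thr}]
(a) Fix $S$. We have $\gamma\le n$, and $\kappa^2=o(d)$ by \eqref{eq:snr}. By \eqref{eq:frame}, $\|\Sg_S\|\le2\kappa$ with probability tending to one. On this event, given $\A^*$, the variances of $\|\y\|^2$ and $\|\A_g^{*T}\y\|^2$ are at most $8\kappa^2n=o(n^2)$ and $8\kappa^2d=o(d^2)$.

For $g\in S$, the conditional mean of $\|\A_g^{*T}\y\|^2$ is $d(\kappa+1-d/n)+\sum_{h\in S\setminus g}\langle\bP_g^*,\bar\bP_h\rangle$. The sum has second moment $o(d^2)$ by \eqref{eq:iso}. Since $\theta<1$, Chebyshev's inequality gives $\PP[g\notin\widehat S]=o(1)$.

For $g\notin S$, the group $\A_g^*$ is independent of $\y$. With probability tending to one, $\|\y\|^2\le n(\kappa+o(1))$. Given such a $\y$, the event $g\in\widehat S$ requires $n\|\bP_g^*\y\|^2/\|\y\|^2\ge d(1+x)$ with $x=(\theta-o(1))/\kappa$. By the Chernoff bound and \eqref{eq:snr}, its probability is at most
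\[
\exp\big(-\tfrac d2(x-\log(1+x))\big)\le p^{\beta^2\theta^2-o(1)}=o(p).
\]
Markov's inequality, applied to the two kinds of errors, proves (a).

(b) Replacing $\widetilde S$ by the empty set when $|\widetilde S|>2\gamma$ does not increase its error, so assume $|\widetilde S|\le2\gamma$. Write $S=T\cup\{g\}$, where $T$ is uniform of size $\gamma-1$ and $g$ is uniform outside $T$. Then $\E|\widetilde S\cap S|=\gamma\PP[g\in\widetilde S]$, and it suffices to show that this probability vanishes.

Condition on $T$ and $\A^*$. By \eqref{eq:frame} we may assume $\Sg_T\succeq(1-o(1))\kappa\I$. Let $Q_0=\mathcal N(\bm0,\Sg_T)$ and $Q_g=\mathcal N(\bm0,\Sg_T+\bP_g^*)$. Under $Q_g$, the variable $\log(dQ_g/dQ_0)$ has the law of $\frac12\sum_{i\le d}(\mu_i\xi_i^2-\log(1+\mu_i))$. Here the $\xi_i$ are independent standard Gaussians, and $\mu_i\le(1+o(1))/\kappa$ are the eigenvalues of $\A_g^{*T}\Sg_T^{-1}\A_g^*$. Its mean is at most $\sum_i\mu_i^2/4\le(\beta^2+o(1))\ell$, and its variance is $O(\ell)$. It therefore exceeds $x=(1+\beta^2)\ell/2$ with probability $O(1/\ell)$. Consequently,
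\[
\frac1{\Gamma-\gamma+1}\sum_{g\notin T}Q_g[g\in\widetilde S]\le O(1/\ell)+\frac{e^x}{\Gamma-\gamma+1}\sum_{g\notin T}Q_0[g\in\widetilde S]\le O(1/\ell)+\frac{2\gamma e^x}{\Gamma-\gamma+1}\to0.\qedhere
\]
\end{proof}

From now on Assumption 4 is in force. It gives $\gamma=n^{1+o(1)}$, $p=n^{-\alpha+o(1)}$ and $\kappa^2/d\le1/(4\ell)\to0$. In particular, a factor $n^{-c}$ absorbs any fixed power of $d$, $\kappa$ and $\log n$.

\begin{lemma}[Regularity of the dictionary]\label{lem:dict}
With high probability:
\begin{itemize}
\item[(D1)] $\|\Sg_S-\kappa\I\|\le C\sqrt\kappa$ for all $S$ of size $\gamma$, and $\|\A^*\A^{*T}-r\I\|\le C\sqrt r$;
\item[(D2)] $\|\A_g^{*T}\A_h^*\|\le n^{-c}$ for all $g\ne h$;
\item[(D3)] $p\sum_h\langle\X,\bP_h^*\rangle^2\le n^{-c}\|\X\|_*^2$ for all $\X$;
\item[(D4)] $\E[\langle\X,\Sg_{S\setminus F}-\kappa\I\rangle^2\mid F\subset S]\le n^{-c}\|\X\|_*^2$ for all $\X$ and all sets $F$ with $|F|\le2$.
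\end{itemize}
\end{lemma}
\begin{proof}
There are at most $e^{\gamma(1+\ell)}=e^{o(n)}$ supports, so \eqref{eq:frame} gives (D1). The Chernoff bound for each column of $\A_h^*$ and a union bound give (D2).

Apply (T2) to the rank-one operators $\bar\bP_h\otimes\bar\bP_h$. They have norm at most $d$, and \eqref{eq:iso} bounds their mean. We obtain $\sum_h\langle\X,\bar\bP_h\rangle^2\le Cd(\Gamma/n^2+\log n)\|\X\|_F^2$ for all $\X$. Multiplying by $p$ and using $p\Gamma(d/n)^2(\tr\X)^2\le n^{-c}\|\X\|_*^2$ proves (D3).

Given $F\subset S$, the remaining indices are sampled without replacement, with inclusion probability in $[p-2/\Gamma,p]$. By (D1), the mean of $\Sg_{S\setminus F}$ is within $C(p\sqrt r+r/\Gamma)\le n^{-c}$ of $\kappa\I$. The variance is bounded by (T2) and (D3). This proves (D4).
\end{proof}

We henceforth fix a dictionary satisfying (D1)--(D4).

\begin{proof}[Proof of Proposition \ref{prop:lim}]
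Given $S$, the component of the code in the kernel of $[\A_g^*]_{g\in S}$ is independent of $\y$. The kernel has dimension at least $\gamma d-n$, which proves the first claim. For the second, let $\|\w\|=1$, and couple the two conditional supports so that they differ by one exchange. The two variances of $\w^T\y$ are at least $\kappa/2$ and differ by at most one. The corresponding Gaussians have Kullback--Leibler divergence $O(\kappa^{-2})$. Pinsker's inequality and averaging over the coupling finish the proof.
\end{proof}

\subsection*{Balanced weights}
Fix a $(\varrho,\eps)$-balanced $\A$ with $\eps\le\eps_0$, and let $a=(\varrho-\theta)/2$. We may increase $\eps$ so that $\eps\ge1/\log n$. Also fix $s$ with $1<s<\beta^2\theta^2$. Define
\[
\A_S=[\A_g]_{g\in S},\quad \z_g=\A_g^T\y,\quad \bC_g=\A_g^T\Sg_S\A_g,\quad
\chi_g=\frac{\langle\bP_g,\Sg_{S\setminus g}\rangle}{d}-\kappa,\quad t_g=\frac{\varrho_g+\chi_g-\theta}{2}.
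\]
Call $S$ \emph{typical} if $\|\A_S\A_S^T-\kappa(\I+\N)\|\le C_1\sqrt{\kappa\log n}$ and $\max_g|\chi_g|\le C_1\eps$.

\begin{lemma}[Typical supports]\label{lem:typ}
For a large constant $C_1$, the support is typical with probability at least $1-\Gamma^{-10}$. If $\eps_0$ is small enough and $S$ is typical, then
\[
\PP[g\in\widehat S\mid S]\le p^s\quad(g\notin S),\qquad \PP[g\notin\widehat S\mid S]\le n^{-c}\quad(g\in S).
\]
\end{lemma}
\begin{proof}
The first condition of typicality follows from (T2) and (H3). Next, $\chi_g+\kappa$ is a sum over $S$ of numbers that lie in $[0,\eps]$ by (H1). Its mean is $\kappa+O(n^{-c})$ by (D1), and (D3) allows $v=n^{-c}$ in Bennett's inequality. Hence $\PP[|\chi_g|>C_1\eps]\le2(en^{-c}\log^2n)^{C_1-1}$. A union bound over $g$ proves the first claim.

By (D1), $\bC_g=\kappa\I+O(\sqrt\kappa)$. For fixed $b$ and $x=b\ell$, \eqref{eq:snr} shows that the deviations in (T1) are at most $(\sqrt b/\beta+o(1))d$. If $g\notin S$, then $\lambda^2-\tr\bC_g=d(\theta-\chi_g)\ge d(\theta-C_1\eps_0)$, and we take $b=s$. If $g\in S$, then $\tr\bC_g-\lambda^2=2t_gd\ge ad$, and we take $b=a^2$.
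\end{proof}

Lemma~\ref{lem:supp} follows, since $\E|\widehat S\triangle S|\le\Gamma p^s+\gamma n^{-c}+\Gamma^{-9}$ and $\Gamma p^s=\gamma p^{s-1}$.

\section*{Appendix B: Gradient computation}
In this appendix expectations are conditional on $S$, and $\Sg=\Sg_S$. Let $\LL_S$ be the conditional loss. Write $\sg_g=\sigma_\lambda(\z_g)$, and let $\J_g,\tau_g,\bu_g$ be the quantities in \eqref{eq:jac} at $\z_g$. The Jacobian of $\y\mapsto\widehat\y$ is $\bH=\sum_h\A_h\J_h\A_h^T$. Note that $\sg_g$ is odd in $\z_g$, that $\J_g$ is even, that $\bm0\preceq\J_g\preceq\I$, and that $\J_g\z_g=\one_{g\in\widehat S}\,\z_g$. Define
\begin{equation}\label{eq:xyz}
\X_g=\E[\widehat\y\sg_g^T],\qquad \Y_g=\E[\bH\A_g\J_g],\qquad \Z_g=\E[\z_g\widehat\y^T\A_g\J_g],\qquad \bar\J_g=\E\J_g .
\end{equation}

\begin{lemma}[Exact gradient]\label{lem:exact}
We have $-\nabla_{\A_g}\LL_S=\Sg\A_g\B_g-\X_g-\Sg\Y_g$, where
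\[
\B_g=\bar\J_g+\bC_g^{-1}\big(\E[\one_{g\in\widehat S}\,\z_g\z_g^T]-\Z_g+\A_g^T\Sg\Y_g\big).
\]
\end{lemma}
\begin{proof}
The loss of one sample is locally Lipschitz in $\A$, with an integrable constant. It is differentiable unless some $\|\z_h\|$ equals $\lambda$, which has probability zero. With $\e=\y-\widehat\y$, dominated convergence gives
\begin{equation}\label{eq:raw}
-\nabla_{\A_g}\LL_S=\E[\e\sg_g^T+\y\e^T\A_g\J_g].
\end{equation}
Write $\y=\Sg\A_g\bC_g^{-1}\z_g+\y^\perp$. The vector $\y^\perp$ is independent of $\z_g$ and has covariance $\Sg^\perp=\Sg-\Sg\A_g\bC_g^{-1}\A_g^T\Sg$. Thus
\[
\E[\y\sg_g^T]=\Sg\A_g\bar\J_g,\qquad \E[\y\z_g^T\J_g]=\Sg\A_g\bC_g^{-1}\E[\one_{g\in\widehat S}\,\z_g\z_g^T].
\]
Given $\z_g$, the matrix $\J_g$ is constant and $\widehat\y$ is Lipschitz in $\y^\perp$. Integration by parts in $\y^\perp$ gives $\E[\y\widehat\y^T\A_g\J_g]=\Sg\A_g\bC_g^{-1}\Z_g+\Sg^\perp\Y_g$. Substitute these three identities into \eqref{eq:raw}.
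\end{proof}

The integrand in \eqref{eq:raw} has Frobenius norm at most $2(1+\Gamma)\|\y\|^2$, and $\E\|\y\|^2=\gamma d\le\Gamma$. By Lemma~\ref{lem:typ}, atypical supports therefore contribute $o(1)$ to $\tn{\G}$.

The next lemma will control the interactions of groups that fire by mistake.

\begin{lemma}[Weakly correlated groups]\label{lem:hyp}
Let $\bxi,\bxi'$ be jointly Gaussian standard vectors in $\mathbb{R}^d$ with cross-covariance $\R$, and let $\|\R\|\le\rho\le1$. Let $f,f'$ be square integrable, and let $f_1$ be the orthogonal projection of $f$ onto affine functions. Then
\[
\big|\E[(f-f_1)(\bxi)f'(\bxi')]\big|\le(\|\R\|/\rho)^2\,\|f\|_{L^{1+\rho}}\|f'\|_{L^{1+\rho}} .
\]
\end{lemma}
\begin{proof}
Rotate both vectors so that $\R$ is diagonal, and expand in orthonormal Hermite polynomials with multi-indices $j$. The left side is at most
\[
\sum_{|j|\ge2}\|\R\|^{|j|}|\hat f_j\hat f'_j|\le(\|\R\|/\rho)^2\sum_j\rho^{|j|}|\hat f_j\hat f'_j| .
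\]
Apply Cauchy--Schwarz and the hypercontractive inequality $\sum_j\rho^{|j|}\hat f_j^2\le\|f\|_{L^{1+\rho}}^2$ \citep{N73}.
\end{proof}

\section*{Appendix C: Convergence of gradient descent}

\subsection*{Expected gradient}
In this subsection we fix a typical $S$ and keep the conventions of Appendix B. We write $\eps'=\eps+o(1)$. For a single matrix, $O(\cdot)$ refers to the spectral norm. Put $\nu_g=1$ for $g\in S$ and $\nu_g=p$ otherwise, and define
\[
\|\bE\|_S=\max\Big\{\max_g\frac{\|\bE_g\|}{\nu_g},\ \frac{\|[\bE_g/\sqrt{\nu_g}]_g\|}{\sqrt\kappa}\Big\}.
\]
This norm also obeys \eqref{eq:rule}. Typicality and (H3) give $\sum_g\nu_g\bP_g\preceq C\kappa\I$. In particular, $\|[\nu_g\A_g]_g\|_S\le C$ and $\|\A_S\|^2\le C\kappa$.

\paragraph{Step 1: one active group.}
Let $g\in S$ and $x=\|\z_g\|^2/\lambda^2-1$. Then $\E x=2t_g/(\kappa+\theta)$, and $x-\E x$ has $L^6$ norm at most $C/\sqrt d\le C/\kappa$. The function $\tau_g=(1-(1+x)^{-1/2})_+$ is $\frac12$-Lipschitz in $x$ and equals $x_+/2+O(x^2)$. Also $\PP[x\le0]\le n^{-c}$ by Lemma~\ref{lem:typ}. Hence
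\begin{equation}\label{eq:tau}
\E\tau_g=t_g/\kappa+O(\kappa^{-2}),\qquad \operatorname{Var}\tau_g\le C/d,\qquad \|\tau_g\|_{L^6}\le C/\kappa .
\end{equation}
Since $\bC_g$ has bounded condition number, comparison with a uniform unit vector gives
\begin{equation}\label{eq:u}
\|\bv^T\bu_g\|_{L^6}\le C\|\bv\|/\sqrt d\quad\text{for every fixed }\bv .
\end{equation}
As $\bm0\preceq\J_g-\tau_g\I\preceq\bu_g\bu_g^T$, we obtain
\begin{equation}\label{eq:J}
\bar\J_g=(t_g/\kappa)\I+O(\kappa^{-2}),\qquad \|\E(\J_g-\bar\J_g)^2\|\le C/d .
\end{equation}
Let $\widehat\y_S=\sum_{h\in S}\A_h\sg_h$. Its Jacobian is $\bH_S=\A_S\J_S\A_S^T$, where $\J_S$ is block diagonal with blocks $\J_h$. Let $\bar\bH_S=\E\bH_S$. Since $t_h=a+O(\eps)$, typicality and \eqref{eq:J} yield
\begin{equation}\label{eq:H}
\bar\bH_S=\frac1\kappa\sum_{h\in S}t_h\bP_h+O(1/\kappa)=a(\I+\N)+O(\eps'),\qquad
\|\E(\bH_S-\bar\bH_S)^2\|\le C\kappa^2/d .
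\end{equation}
The last bound uses $(\bH_S-\bar\bH_S)^2\preceq\|\A_S\|^2\A_S(\J_S-\E\J_S)^2\A_S^T$.

\paragraph{Step 2: interactions within the support.}
For $g\in S$, define $\X_g^S,\Y_g^S,\Z_g^S$ by \eqref{eq:xyz} with $\widehat\y_S,\bH_S$ in place of $\widehat\y,\bH$. Set them to zero for $g\notin S$. By (T3),
\[
\X_g^S=\int_0^1\E[\bH_S(\y)\Sg\A_g\J_g(\y_\omega)]\,d\omega\qquad(g\in S).
\]
For a fixed matrix $\Q$ and $\omega\in[0,1]$, consider replacing both random factors of $\E[\bH_S(\y)\Q\A_S\J_S(\y_\omega)]$ by their means. By (T4), \eqref{eq:J} and \eqref{eq:H}, this changes the whole matrix by at most $C\|\Q\|\kappa^{3/2}/d$, and each of its blocks by at most $C\|\Q\|\kappa/d$. We use $\Q=\Sg$ for $\X^S$, and $\Q=\I$ with $\omega=1$ for $\Y^S$. Up to errors $O(\kappa^2/d)=o(1)$ in $\|\cdot\|_S$, the nonzero blocks of $\X^S$ and $\Sg\Y^S$ are thus $\bar\bH_S\Sg\A_g\bar\J_g$ and $\Sg\bar\bH_S\A_g\bar\J_g$. By (D1), \eqref{eq:J} and \eqref{eq:H},
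\begin{equation}\label{eq:XY}
\big\|\X^S+\Sg\Y^S-[\one_{g\in S}\,2a^2(\I+\N)\A_g]_g\big\|_S\le C\eps',\qquad \|\Y_g^S\|\le C/\kappa .
\end{equation}

We need $\Z_g^S$ more accurately. We claim that, for $g\in S$,
\begin{equation}\label{eq:Z}
\Z_g^S=b_g\bC_g+O(1),\qquad b_g=\frac{\tr(\bP_g\bar\bH_S\Sg)}{\kappa d}.
\end{equation}
Fix unit vectors $\bv,\bv'\in\mathbb{R}^d$ and put $\w=\A_g^T\widehat\y_S$, so that $\bv^T\Z_g^S\bv'=\E[(\bv^T\z_g)\w^T\J_g\bv']$. The vector $\w$ is odd in $\y$, so it has mean zero. The Poincar\'e inequality and \eqref{eq:H} give $\E[\w\w^T]\preceq C\kappa\I$. Write
\[
\J_g=\frac{\z_g\z_g^T}{\kappa d}+\tau_g\I+\psi\,\bu_g\bu_g^T,\qquad \psi=\one_{g\in\widehat S}-\tau_g-\frac{\|\z_g\|^2}{\kappa d}.
\]
Step 1 gives $\|\psi\|_{L^6}\le C/\kappa$. By H\"older's inequality, the second term contributes at most $C\sqrt\kappa\cdot\kappa^{-1}\cdot\sqrt\kappa=C$. The third contributes at most $C\sqrt\kappa\cdot\sqrt{\kappa d}\cdot\kappa^{-1}\cdot d^{-1/2}=C$, by \eqref{eq:u}.

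The first term contributes $\E[f\z_g^T\w]/(\kappa d)$, where $f=(\bv^T\z_g)(\bv'^T\z_g)$. Integration by parts gives
\begin{align*}
\E[f\z_g^T\w]&=\E[f\tr(\bP_g\bH_S\Sg)]+\E[(\bv^T\z_g)\bv'^T\bC_g\w+(\bv'^T\z_g)\bv^T\bC_g\w]\\
&=\kappa d\,b_g\,\bv^T\bC_g\bv'+\sum_{h\in S}\tr\big(\Cov(f,\J_h)\A_h^T\Sg\bP_g\A_h\big)+O(\kappa^2).
\end{align*}
We check that $\|\Cov(f,\J_h)\|\le C\kappa/d$. The rank-one part of $\J_h$ contributes at most $\|\E[|f-\E f|\bu_h\bu_h^T]\|\le C\kappa/d$, by \eqref{eq:u}. For the scalar part, another integration by parts gives
\[
|\Cov(f,\tau_h)|=\big|\E[(\bv^T\z_g)(\nabla_{\y}\tau_h)^T\Sg\A_g\bv']\big|\le\lambda^{-1}\E\big[|\bv^T\z_g|\,|\bu_h^T\A_h^T\Sg\A_g\bv'|\big]\le C\kappa/d .
\]
Moreover, $\sum_{h\in S}\|\A_h^T\Sg\bP_g\A_h\|_*\le\|\A_S^T\Sg\A_g\|_F\|\A_S^T\A_g\|_F\le C\kappa^2d$. The sum over $h$ is therefore $O(\kappa^3)$. Dividing by $\kappa d$ and using $\kappa^2\le d$ proves \eqref{eq:Z}.

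\paragraph{Step 3: groups outside the support.}
We show that
\begin{equation}\label{eq:out}
\|\X-\X^S\|_S+\|\Y-\Y^S\|_S\le n^{-c},\qquad \|\Z_g-\Z_g^S\|\le n^{-c}\nu_g .
\end{equation}
The $g$-th blocks of these three differences are sums of
\begin{equation}\label{eq:pairs}
\A_h\E[\sg_h\sg_g^T],\qquad \A_h\E[\J_h\A_h^T\A_g\J_g],\qquad \E[\z_g\sg_h^T\A_h^T\A_g\J_g],
\end{equation}
respectively, over all $h$ such that $g$ and $h$ are not both in $S$. Fix $\rho\in(0,1)$ with $1+2\rho<s$. Let $f$ be an entry of $\sg_g$ or $\J_g$, possibly multiplied by one or two coordinates of $\z_g$. Every fixed moment of $f$ is at most $n^{o(1)}$. If $g\notin S$, then $f$ vanishes off an event of probability at most $p^s$, and H\"older's inequality gives
\begin{equation}\label{eq:rare}
\|f\|_{L^{1+\rho}}\le n^{o(1)}p^{s/(1+2\rho)}\le n^{-c}p .
\end{equation}

First replace $\sg_h$ and $\J_h$ in \eqref{eq:pairs} by their affine projections, which are $\bar\J_h\z_h$ and $\bar\J_h$. The three sums become
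\[
\bH'\Sg\A_g\bar\J_g,\qquad \bH'\A_g\bar\J_g,\qquad \E[\z_g\y^T\bH'\A_g\J_g].
\]
For $g\in S$ we have $\bH'=\sum_{h\notin S}\A_h\bar\J_h\A_h^T$, whose norm is at most $2rp^s\le n^{-c}$. For $g\notin S$ we have $\bH'=\E\bH$, whose norm is at most $C$, and $\J_g$ vanishes off an event of probability at most $p^s$. By \eqref{eq:rule}, the first two sums satisfy \eqref{eq:out}. So does the third, by H\"older's inequality applied to the $d$-dimensional Gaussian vectors $\z_g$ and $\A_g^T\bH'\y$.

It remains to bound the error of the replacement. Let $\K_{hg}$ be the error in any one of the three $d\times d$ expectations in \eqref{eq:pairs}, and let it be zero if $g,h\in S$. The diagonal terms have $\|\K_{gg}\|\le n^{-c}p$ by \eqref{eq:rare}, so they satisfy \eqref{eq:out}. For $h\ne g$, let $\R_{hg}=\bC_h^{-1/2}\A_h^T\Sg\A_g\bC_g^{-1/2}$. By (H1) and (D1), $\|\R_{hg}\|\le\sqrt\eps+o(1)\le\rho$ when $\eps_0$ is small. Lemma~\ref{lem:hyp}, applied entry by entry, and \eqref{eq:rare} give
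\[
\|\K_{hg}\|\le n^{-c}\nu_h\nu_g\|\R_{hg}\|_F^2 .
\]
Furthermore,
\[
\sum_{h\ne g}\nu_h\|\R_{hg}\|_F^2\le C\kappa^{-2}\tr\Big(\A_g^T\Sg\sum_h\nu_h\bP_h\,\Sg\A_g\Big)\le C\kappa d .
\]
These two bounds give the required estimate for each single block. For the whole matrix, we have
\[
\Big\|\Big[\sum_{h\ne g}\A_h\K_{hg}/\sqrt{\nu_g}\Big]_g\Big\|\le\big\|[\sqrt{\nu_h}\A_h]_h\big\|\cdot n^{-c}\big\|\big(\one_{h\ne g}\sqrt{\nu_h\nu_g}\,\|\R_{hg}\|_F^2\big)_{h,g}\big\| .
\]
The last matrix is symmetric, and it is similar to a nonnegative matrix with column sums at most $C\kappa d$. The right side is therefore at most $C\sqrt\kappa\,n^{-c}\kappa d$, which proves \eqref{eq:out}.

\paragraph{Step 4: the conditional gradient.}
The matrix $\E[\one_{g\in\widehat S}\,\z_g\z_g^T]$ is $\bC_g+O(n^{-c})$ for $g\in S$, and $O(n^{-c}p)$ otherwise. By \eqref{eq:J} and \eqref{eq:XY}--\eqref{eq:out}, we thus have $\B_g=(1-b_g)\I+O(1/\kappa)$ for $g\in S$, and $\B_g=O(n^{-c}p)$ otherwise. Now $(\I-\bP_g)\Sg\A_g=(\I-\bP_g)(\Sg-\kappa\I)\A_g$, and $\|\Sg-\kappa\I\|\le C\sqrt\kappa$. The error $O(1/\kappa)$ in $\B_g$ therefore costs only $O(\kappa^{-1/2})$. Lemma~\ref{lem:exact} gives
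\begin{equation}\label{eq:cond}
-(\I-\bP_g)\nabla_{\A_g}\LL_S=(\I-\bP_g)\Big[\one_{g\in S}\big((1-b_g)(\Sg-\kappa\I)-2a^2\N\big)\A_g+\bE_g^S\Big],\qquad \|\bE^S\|_S\le C\eps' .
\end{equation}

\subsection*{Proofs of Theorems 2 and 3}

\begin{proof}[Proof of Theorem \ref{thm:grad}]
We average \eqref{eq:cond} over $S$ and divide by $p$. Expectations are now over $S$. Let $\one_{\rm typ}$ indicate a typical support, and write $\E_g$ for $\E[\,\cdot\mid g\in S]$. Multiplying the $g$-th block of a matrix by $\I-\bP_g$, for each $g$, increases $\tn{\cdot}$ by at most a constant factor. This follows from \eqref{eq:rule}, because $\bP_g\bE_g=\A_g(\A_g^T\bE_g)$ and $\tn{\A}\le\sqrt2$.

\emph{The remainder.} Let $\bar\bE_g=p^{-1}\E[\one_{\rm typ}\bE_g^S]$. Since $\E\nu_g\le2p$, we have $\|\bar\bE_g\|\le C\eps'$. By (T4),
\[
\sum_g\bar\bE_g\bar\bE_g^T\preceq\frac2p\,\E\Big[\one_{\rm typ}\sum_g\bE_g^S(\bE_g^S)^T/\nu_g\Big]\preceq C\eps'^2r\I .
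\]
Hence $\tn{\bar\bE}\le C\eps'$.

\emph{The coefficient $b_g$.} This scalar depends on $S$ and multiplies a matrix of norm $O(\sqrt\kappa)$. We claim that there are deterministic numbers $\hat b_g=a_g+O(\eps')$ such that
\begin{equation}\label{eq:b}
\E_g[\one_{\rm typ}(b_g-\hat b_g)^2]\le C\eps'^2/\kappa .
\end{equation}
Write $\Sg_S=\kappa\I+(\Sg_S-\kappa\I)$ in \eqref{eq:Z}, and use the first form of $\bar\bH_S$ in \eqref{eq:H} for the first part and the second form for the second. For typical $S\ni g$,
\[
b_g=\frac1\kappa\sum_{h\in S\setminus g}t_hq_{gh}+\frac{a\tr\big(\bP_g(\I+\N)(\Sg_{S\setminus g}-\kappa\I)\big)}{\kappa d}+O\Big(\frac1\kappa+\frac{\eps'}{\sqrt\kappa}\Big).
\]
The middle term has second moment at most $n^{-c}$ by (D4). In the first term, write $t_h=t_{hg}+\chi_{hg}/2$, where
\[
t_{hg}=\tfrac12\big(\varrho_h+\langle\bP_h,\bP_g^*\rangle/d-\theta\big)=a+O(\eps),\qquad \chi_{hg}=\langle\bP_h,\Sg_{S\setminus\{g,h\}}-\kappa\I\rangle/d .
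\]
Let $p'=(\gamma-1)/(\Gamma-1)$ and $\hat b_g=(p'/\kappa)\sum_{h\ne g}t_{hg}q_{gh}$. Since $\sum_hq_{gh}=r(1+\langle\bP_g,\N\rangle/d)$, we have $\hat b_g=a_g+O(\eps')$. Under $\E_g$, the sum $\kappa^{-1}\sum_{h\in S\setminus g}t_{hg}q_{gh}$ has mean $\hat b_g$, and its variance is at most $C\eps^2/\kappa$ by (T2) and (H4). Finally, $\sum_{h\in S}q_{gh}\le C\kappa$ for typical $S$. Cauchy--Schwarz and (D4) then give
\[
\E_g\Big[\one_{\rm typ}\Big(\frac1\kappa\sum_{h\in S\setminus g}q_{gh}\chi_{hg}\Big)^2\Big]\le\frac{Cp'}{\kappa}\sum_{h\ne g}q_{gh}\,\E[\chi_{hg}^2\mid g,h\in S]\le n^{-c}.
\]
This proves \eqref{eq:b}.

\emph{The main term.} Let $\V_g=\E_g[\one_{\rm typ}(b_g-\hat b_g)(\Sg_S-\kappa\I)\A_g]$. By \eqref{eq:b} and (D1), $\|\V_g\|\le C\eps'$. By (T4),
\[
\sum_g\V_g\V_g^T\preceq\frac{C\eps'^2}{\kappa p}\,\E\big[\one_{\rm typ}(\Sg_S-\kappa\I)\A_S\A_S^T(\Sg_S-\kappa\I)\big]\preceq C\eps'^2r\I .
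\]
We may therefore replace $b_g$ by $\hat b_g$, and then drop $\one_{\rm typ}$ at a cost of $o(1)$. Now
\[
\E_g[\Sg_S-\kappa\I]=(1-p')\bP_g^*+(p'\A^*\A^{*T}-\kappa\I).
\]
The last matrix does not depend on $g$, and its norm is at most $n^{-c}$ by (D1). Since $\tn{[\bP_g^*\A_g]_g}\le C$, we may also replace $(1-p')(1-\hat b_g)$ by $1-a_g$. Up to $C\eps'$ in $\tn{\cdot}$, we conclude that
\[
-\G_g=(\I-\bP_g)\big[(1-a_g)\bP_g^*-2a^2\N\big]\A_g .
\]
The identity $(\I-\bP_g)\bP_g^*\A_g=-(\I-\bP_g)\D_g$ gives \eqref{eq:grad}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Case (a).} Let $\delta=\dist(\A)$ be at most a small constant $\delta_1$, and put $\zeta=\delta^2+o(1)$. Errors in block matrices are measured in $\tn{\cdot}$.

We first check that $\A$ is $(1,C\zeta)$-balanced. The matrix $(\A_g-\D_g)(\A_g-\D_g)^T=\bP_g^*\bP_g\bP_g^*$ lies between $(1-\delta^2)\bP_g^*$ and $\bP_g^*$. Summing over $g$ and using (D1) gives
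\begin{equation}\label{eq:N}
\N=r^{-1}(\D\A^T+\A\D^T)+O(\zeta),\qquad \|\N\|\le3\delta+o(1).
\end{equation}
This proves (H3). By (D2), both norms in (H1) are at most $2\delta+o(1)$. Also $\varrho_g=1-\|\D_g\|_F^2/d$, which gives (H2). For (H4), use
\[
q_{gh}\le2\langle\bP_g,\bP_h^*\rangle/d+2\|\A_g^T\D_h\|_F^2/d .
\]
The numbers $\|\A_g^T\D_h\|_F^2/d$ are at most $\delta^2$, and their sum over $h$ is at most $\delta^2r$. Together with (D3), this gives $p\sum_{h\ne g}q_{gh}^2\le8\delta^4\kappa+o(1)$.

Theorem~\ref{thm:grad} now applies with $a=(1-\theta)/2<1/2$. Since $\bP_g\D_g=\A_g\D_g^T\D_g$ and $|a_g-a|\le\|\N\|$,
\begin{equation}\label{eq:lin}
\G_g=(1-a)\D_g+2a^2(\I-\bP_g)\N\A_g+O(\zeta).
\end{equation}
In particular, $\tn{\G}\le C\delta+o(1)$. Mark the next iterate by a plus sign. Since $\A_g^T\G_g=\bm0$,
\[
\A_g^+=(\A_g-\eta\G_g)(\I+\eta^2\G_g^T\G_g)^{-1/2}=\A_g-\eta\G_g+O(\zeta).
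\]
We have $\bP_g^*\G_g=\A_g^*\big(\A_g^{*T}(\I-\bP_g)\G_g\big)=O(\zeta)$, because $\|\A_g^{*T}(\I-\bP_g)\|=\|\D_g\|$. Hence $\D^+=\D-\eta\G+O(\zeta)$. By \eqref{eq:rule}, $\tn{[(\I-\bP_g)\N\A_g]_g}\le2\|\N\|+O(\zeta)$. Therefore
\begin{equation}\label{eq:recd}
\delta^+\le(1-\eta/2)\delta+\eta\|\N\|+C\zeta .
\end{equation}
Next, $\N^+=\N-(\eta/r)(\G\A^T+\A\G^T)+O(\zeta)$. Substituting \eqref{eq:lin} and using \eqref{eq:N} gives
\[
\N^+=\big(1-\eta(1-a)-4\eta a^2\big)\N+4\eta a^2\cdot\frac1r\sum_g\bP_g\N\bP_g+O(\zeta).
\]
The first coefficient is nonnegative because $\eta\le1/2$. The matrix $r^{-1}\sum_g\bP_g\N\bP_g$ lies between $\pm\|\N\|(\I+\N)$, so its norm is at most $\|\N\|+O(\zeta)$. Thus
\begin{equation}\label{eq:recn}
\|\N^+\|\le(1-\eta/2)\|\N\|+C\zeta .
\end{equation}
Let $\Psi=\delta+4\|\N\|$. By \eqref{eq:recd} and \eqref{eq:recn}, $\Psi^+\le(1-\eta/4)\Psi+C_2\Psi^2+o(1)$ for a constant $C_2$. If $\Psi\le\Psi_0:=\min\{\delta_1,\eta/(8C_2)\}$, then for large $n$
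\[
\Psi^+\le(1-\eta/8)\Psi+o(1)\le\Psi_0 .
\]
Initially $\Psi\le13\dist(\A^0)+o(1)$ by \eqref{eq:N}, so we take $\delta_0=\Psi_0/14$. Induction on $k$ gives the bound on $\dist(\A^k)$. Every iterate is balanced, so Lemma~\ref{lem:supp} gives the bound on the support.

\emph{Case (b).} Let $\U(\phi)=\cos\phi\,\A^*+\sin\phi\,\W$, and choose $\phi_0\in(0,\pi/2)$ with $\cos^2\phi_0=\varrho_0$. With high probability, all of the matrices
\[
\W_g^T\W_g-\I,\qquad \W_g^T\W_h\ (g\ne h),\qquad \W_g^T\A_h^*,\qquad r^{-1}\W\W^T-\I,\qquad r^{-1}\W\A^{*T}
\]
have norm $o(1)$. For the first three, every entry is $O(\log n/\sqrt n)$. The last two follow from the standard bounds on the singular values of a Gaussian matrix and (D1). It follows that $\tn{\A^0-\U(\phi_0)}=o(1)$.

Suppose that $\tn{\A-\U(\phi)}=o(1)$ for a fixed $\phi\in(0,\phi_0]$. Then $\|\N\|=o(1)$, and (H1) and (H2) hold with $\varrho=\cos^2\phi$ and $\eps=o(1)$. So does (H4), since $p\sum_{h\ne g}q_{gh}^2\le2\kappa\max_{h\ne g}q_{gh}$. By \eqref{eq:rule},
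\[
\bP_g^*\A_g=\cos\phi\,\A_g^*+o(1),\qquad \bP_g\bP_g^*\A_g=\cos^2\phi\,\U_g(\phi)+o(1).
\]
In particular, $\dist(\A)\le\sin\phi+o(1)$. With $a=(\cos^2\phi-\theta)/2$, Theorem~\ref{thm:grad} gives
\[
\G=(1-a)\sin\phi\cos\phi\,(\cos\phi\,\W-\sin\phi\,\A^*)+o(1).
\]
After normalization, $\tn{\A^+-\U(\phi^+)}=o(1)$, where
\[
\phi^+=\phi-\arctan\big(\eta(1-a)\sin\phi\cos\phi\big)\in(0,\phi).
\]
This recursion does not depend on $n$, and it decreases to its only fixed point in $[0,\phi_0]$, which is zero. After a constant number of steps we thus have $\dist(\A^k)\le\delta_0$, and case (a) applies from then on. The earlier iterates are balanced, and their distances are absorbed in the constant $C$.

\emph{Finite batches.} The arguments above are unchanged if $\G$ is perturbed by $o(1)$ in $\tn{\cdot}$ while $\A_g^T\G_g=\bm0$ is preserved. By the bound following Lemma~\ref{lem:exact}, the one-sample version of $\G$ has mean squared Frobenius norm at most $C\Gamma^7$. With $\Gamma^9$ fresh samples, its Frobenius error exceeds $\Gamma^{-1/4}$ with probability at most $C\Gamma^{-3/2}$. Since $\tn{\cdot}\le\|\cdot\|_F$, a union bound over $\Gamma$ steps completes the proof.
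\end{proof}

\end{document}
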